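\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}

\newcommand{\aut}{\operatorname{aut}}
\newcommand{\ER}{\operatorname{ER}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\brend}{\hfill$\triangleleft$}

\title{Strongly consistent tests of graph homogeneity\\ and the forcing property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Erd\H{o}s--R\'enyi hypothesis can be tested by comparing the density of a
subgraph $H$ with the corresponding power of the edge density. We apply such a test to a
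growing graph and show that it accepts only finitely often under every graphon alternative
if and only if $H$ forces quasirandomness. For trees and for connected graphs that violate
Sidorenko's inequality, such as the triangle, no valid test based on the two counts has this
property. The main tool is an integral test for the small values of polynomials in subgraph
densities. It shows that the null rate $n^{-3/2}$ of the test statistics is critical: on
non-degenerate alternatives that mimic the two densities the power tends to~1, but the
acceptance probability is of exact order $1/n$, and acceptances never stop.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a graph grows one node at a time according to a graphon $W$, giving a sequence
$G_1\subset G_2\subset\cdots$, and that we want to test whether $W$ is constant.
Gr\"ubel~\cite{Gr} studies tests that compare the density of a small graph $H$ in $G_n$ with
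the $e(H)$-th power of the edge density. Owing to a cancellation, the difference is of order
$n^{-3/2}$ under the hypothesis. For the four-cycle, the theorem of Chung, Graham and
Wilson~\cite{CGW} says that the difference has a non-zero limit on every alternative. Graphs
with this property are called \emph{forcing}. The earlier tests in~\cite{FR,CDB} rest on the
same theorem. The argument gives more than limiting power~1: almost surely the hypothesis is
accepted only finitely often. We call this \emph{strong consistency}; see~\cite{DP} for almost
sure criteria in the case of independent samples.

Is a quasirandomness theorem necessary for strong consistency? There is a reason to expect
that it is not. If the difference tends to~0 on an alternative, then its fluctuations are
typically of order $n^{-1/2}$, which is far larger than the acceptance region. The test then
detects the alternative through the variance instead of the mean. That the power may tend
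to~1 although the difference tends to~0 is pointed out in~\cite[Section~4]{Gr}.

We show that the answer is nevertheless yes: \emph{the test based on $H$ is strongly consistent
if and only if $H$ is forcing} (Theorem~\ref{thm:equiv}). This does not depend on the form of
the statistic. For every connected graph with at least two edges that is known not to be
forcing, Theorem~\ref{thm:any} rules out all valid tests that use the number of edges and the
number of copies of $H$, however their acceptance regions are chosen. Both results use
Theorem~\ref{thm:integral}, which applies to any polynomial $F$ in subgraph densities that
vanishes at $W$ and is non-degenerate there. For non-increasing $(\varepsilon_n)$ it states that
\[
 |F(G_n)|\le \varepsilon_n n^{-3/2}\ \text{ infinitely often}
 \quad\Longleftrightarrow\quad \sum_n \frac{\varepsilon_n}{n}=\infty .
\]
Thus a null rate that is faster by the factor $(\log n)^2$ would eliminate the late
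acceptances at such $W$.

The closest earlier result appears to be the integral test of Chung and Erd\H{o}s~\cite{CE} for
sums of independent variables whose distribution has an absolutely continuous component. In a
block model the leading term of $F(G_n)$ is a discrete sum, and the lower order terms are much
larger than the window, so their theorem cannot be transferred. The limit distributions of
subgraph counts in graphon models are known~\cite{JN,BCJ,CDB}, but these results concern a
single graph $G_n$ and do not resolve a window whose width is $1/n$ times the standard
deviation. We use a two-dimensional version of the chain argument of Erd\H{o}s~\cite{Er}, which
was extended to non-linear functions and applied to subgraph counts by Fox, Kwan and
Sauermann~\cite{FKS}. We also rely on the local limit theorem of Sah and Sawhney~\cite{SS} and
on a result of Zhao~\cite{Zhao} about equality in Sidorenko's inequality.

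Section~\ref{sec:background} contains notation and tools, and Section~\ref{sec:results} the
three theorems. In Section~\ref{sec:triangle} we specialize to triangles and block models. The
last section lists what remains open.

\section{Background and tools}\label{sec:background}

We use the notation of~\cite{Gr}; see~\cite{Lovasz} for graphons. The letters $c,C$ denote
positive constants that do not depend on $n$ and may change from line to line. Estimates are
meant for all sufficiently large $n$, and identities between functions hold almost everywhere.

\subsection{Random graphs and tests}

Let $W:[0,1]^2\to[0,1]$ be a graphon and let $U_i$, $Y_{ij}$, $1\le i<j$, be independent and
uniform on $[0,1]$. The graph $G_n$ has node set $[n]$, and $ij$ is an edge if
$Y_{ij}\le W(U_i,U_j)$. We write $1_{ij}$ for the edge indicator and $P_W$ for the resulting
law. For $W\equiv p$ we write $P_p$, and then $G_n\sim\ER(n,p)$. If $G$ has $n$ nodes, then
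$A(H,G)$ is the number of injective homomorphisms from $H$ to $G$, and
$t(H,G)=A(H,G)/(n)_{v(H)}$. Almost surely $t(H,G_n)$ converges to the homomorphism density
$t(H,W)$.

A \emph{pattern} is a graph $H$ without isolated nodes in which some two edges share a node.
With $v=v(H)$ and $e=e(H)$ we then have $2e>v$. Let
\[
 F_H:=t(H,\,\cdot\,)-t(K_2,\,\cdot\,)^{e}.
\]
We call $H$ \emph{Sidorenko} if $F_H(W)\ge0$ for all graphons, and \emph{forcing} if $F_H(W)=0$
only for constant $W$. Graphs that are not bipartite are not Sidorenko, and a connected
bipartite example has recently been given in~\cite{OAI}. Trees are Sidorenko but not forcing.

Let $\pi_H$ be the number of pairs of adjacent edges of $H$ and $\tau_H$ the number of its
triangles. Under $P_p$ the orthogonal decomposition in~\cite[Chapter~6]{JLR} shows, as
in~\cite{Gr}, that $n^{3/2}F_H(G_n)$ is asymptotically centered normal with variance
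\begin{equation}\label{eq:sigma}
 \sigma_H^2(p)=2\pi_H^2\,p^{2e-2}(1-p)^2+6\tau_H^2\,p^{2e-3}(1-p)^3 .
\end{equation}
The \emph{$H$-test} with critical value $u>0$ accepts homogeneity if
\[
 n^{3/2}\,|F_H(G_n)|\le u\,\sigma_H\bigl(t(K_2,G_n)\bigr).
\]
The choices $H=P_3,K_3,C_4$ correspond to the statistics $T_1,T_2,T_3$ of~\cite{Gr}. A test
sequence is \emph{strongly consistent} if, for every non-constant $W$, it accepts
$P_W$-almost surely for only finitely many $n$.

\subsection{Node and edge derivatives}

A \emph{density polynomial} is a polynomial $F$ in finitely many of the functions
$t(H,\,\cdot\,)$. It can be evaluated at graphs and at graphons. Fix $W$, and let
$p=t(K_2,W)$ and $d(x)=\int W(x,y)\,dy$. For distinct nodes $a,b$ of $H$, let $t_a(x)$ and
$t_{ab}(x,y)$ be the integral defining $t(H,W)$ with the variable of $a$ fixed at $x$ and, in
the second case, that of $b$ fixed at $y$. If $ab$ is an edge, let $t^-_{ab}(x,y)$ be the latter
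integral with the factor $W(x,y)$ omitted. The \emph{node derivative} and the \emph{edge
derivative} of $t(H,\,\cdot\,)$ at $W$ are
\[
 g(x)=\sum_a\bigl(t_a(x)-t(H,W)\bigr),\qquad
 k(x,y)=\sum_{(a,b):\,ab\in E(H)}t^-_{ab}(x,y),
\]
where the last sum is over ordered pairs. We extend both to density polynomials by the chain
rule. They are bounded in terms of $F$ alone, and $\int g=0$. For $F_H$ we obtain
\begin{equation}\label{eq:gk}
 g=\sum_a\bigl(t_a-t(H,W)\bigr)-2ep^{e-1}(d-p),\qquad
 k=\sum_{(a,b):\,ab\in E(H)}t^-_{ab}-2ep^{e-1}.
\end{equation}

Write $G-i$ for $G$ with node $i$ deleted, and $G\pm ij$ for $G$ with $ij$ made an edge or a
non-edge. We call $(G_n,U_1,\dots,U_n)$ \emph{$\eta$-typical} if, for all $i\ne j$,
\[
 \bigl|n\bigl(F(G_n)-F(G_n-i)\bigr)-g(U_i)\bigr|\le\eta,\qquad
 \bigl|n^2\bigl(F(G_n+ij)-F(G_n-ij)\bigr)-k(U_i,U_j)\bigr|\le\eta .
\]

\begin{lemma}\label{lem:typical}
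The probability that $(G_n,U_1,\dots,U_n)$ is not $\eta$-typical is at most $C\exp(-cn)$, where
$c,C$ depend only on $F$ and $\eta$.
\end{lemma}

\begin{proof}
Let $\hat t_a$ be the proportion of homomorphisms among the injections with $a\mapsto i$. Let
$\hat t^-_{ab}$ be the proportion of homomorphisms of $H-ab$ among the injections with
$a\mapsto i$, $b\mapsto j$. Then
\begin{align*}
 n\bigl(t(H,G_n)-t(H,G_n-i)\bigr)&=\sum_a\bigl(\hat t_a-t(H,G_n-i)\bigr),\\
 (n)_2\bigl(t(H,G_n+ij)-t(H,G_n-ij)\bigr)&=\sum_{(a,b):\,ab\in E(H)}\hat t^-_{ab}.
\end{align*}
Given $U_i$, respectively $(U_i,U_j)$, these proportions have means $t_a(U_i)$ and
$t^-_{ab}(U_i,U_j)$. They are averages over tuples of other nodes, and disjoint tuples give
conditionally independent terms. Hoeffding's inequality for $U$-statistics~\cite{Hoe} therefore
applies to them, as it does to $t(H,G_n)$ and $t(H,G_n-i)$. The mean value theorem and a union
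bound complete the proof.
\end{proof}

We also need the Hoeffding decomposition with respect to node sets; see~\cite{JN}. It reads
\begin{equation}\label{eq:hoeff}
 t(H,G_n)=t(H,W)+\sum_{j=1}^{v(H)}\frac{M_{j,n}}{(n)_j},\qquad
 M_{j,n}=\sum_{B\subset[n],\,\#B=j}f_j(B).
\end{equation}
Here $f_j(B)$ is a bounded function, not depending on $n$, of the variables with indices in $B$.
For each $i\in B$ it has conditional mean~0 given all variables that do not involve $i$. With
$g,k$ the derivatives of $t(H,\,\cdot\,)$,
\[
 f_1(\{i\})=g(U_i),\qquad
 f_2(\{i,j\})=\Bigl(\sum_{a\ne b}t_{ab}\Bigr)^{\!\circ}(U_i,U_j)
              +k(U_i,U_j)\bigl(1_{ij}-W(U_i,U_j)\bigr),
\]
where ${}^\circ$ denotes centering of a kernel in both variables. A product of terms $f_j(B)$ has
mean~0 if some node occurs in only one of the sets. Expanding even moments thus gives, for all
$\nu<\infty$,
\begin{equation}\label{eq:moments}
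 \|M_{j,n}\|_\nu=O(n^{j/2}),\qquad \|M_{j,n+1}-M_{j,n}\|_\nu=O(n^{(j-1)/2}).
\end{equation}
By Taylor's formula, every density polynomial satisfies
\begin{equation}\label{eq:linear}
 F(G_n)=F(W)+\frac1n\sum_{i=1}^n g(U_i)+O_P(n^{-1}).
\end{equation}

\subsection{Events that occur infinitely often}

If each event $E_n$ depends only on the isomorphism class of $G_n$, then
$\{E_n\text{ infinitely often}\}$ has $P_W$-probability 0 or~1. This is the Hewitt--Savage
argument: the event is invariant under finite permutations of the nodes, it can be approximated
by an event that depends on $G_m$, and exchanging $[m]$ with $[2m]\setminus[m]$ yields an
independent approximation. We refer to this as the zero-one law.

\begin{lemma}\label{lem:KS}
Let $b_n>0$ with $\sum b_n=\infty$. Suppose that events $E_n$ satisfy $P(E_n)\ge cb_n$ and
\[
 P(E_m\cap E_n)\le C\,P(E_m)\bigl(b_{n-m}+\exp(-c(n-m))\bigr)+C\exp(-cn)
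\]
whenever $n_0\le m<n$. Then $P(E_n\text{ infinitely often})>0$.
\end{lemma}

\begin{proof}
Let $s_N=\sum_{n_0\le n\le N}P(E_n)$. Then $s_N\to\infty$ and
\[
 \sum_{n_0\le m,n\le N}P(E_m\cap E_n)\le Cs_N\Bigl(1+\sum_{l\le N}b_l\Bigr)+C\le Cs_N^2 .
\]
The assertion is now the lemma of Kochen and Stone~\cite{KS}.
\end{proof}

\section{Main results}\label{sec:results}

We begin with the small values of a general density polynomial. The assumption
\begin{equation}\label{eq:edge}
 \int_0^1\!\!\int_0^1 k(x,y)^2\,W(x,y)\bigl(1-W(x,y)\bigr)\,dx\,dy>0
\end{equation}
says that $F$ is sensitive to the second stage of the construction, that is, to the
$Y$-variables.

\begin{theorem}\label{thm:integral}
Let $F$ be a density polynomial and let $W$ be a graphon that satisfies $F(W)=0$
and~\eqref{eq:edge}. Put $\kappa=1$ if $g\ne0$, and $\kappa=1/2$ if $g=0$.

{\rm(a)} There is a constant $C_0\ge1$ such that, uniformly for $C_0n^{-2}\le w\le n^{-1}$,
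\[
 c\,w\,n^{3/2-\kappa}\le P_W\bigl(|F(G_n)|\le w\bigr)\le C\,w\,n^{3/2-\kappa}.
\]

{\rm(b)} If $g\neq0$ and $(\varepsilon_n)$ is positive and non-increasing, then
\[
 P_W\bigl(|F(G_n)|\le\varepsilon_nn^{-3/2}\text{ infinitely often}\bigr)=
 \begin{cases}1,&\text{if }\sum_n\varepsilon_n/n=\infty,\\ 0,&\text{otherwise.}\end{cases}
\]

{\rm(c)} If $g=0$, then almost surely $|F(G_n)|\le C_0n^{-2}$ infinitely often.
\end{theorem}

\begin{proof}
Replacing $F$ by $-F$ if necessary, we choose $\eta>0$ such that the symmetric set
\[
 D=\{(x,y):\ k(x,y)\ge2\eta,\ \eta\le W(x,y)\le1-\eta\}
\]
has measure at least $2\eta$. If $g\ne0$ we also require that there are sets $I_+,I_-$ of
measure $\eta$ with $\pm g\ge2\eta$ on $I_\pm$. If $g=0$ we put $I_\pm=\emptyset$.

The main estimate is the following. Let $0\le m<n$, $l=n-m$ and $n^{-2}\le w\le n^{-1}$, and let
$E$ be an event that depends on $G_m$ only. Then
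\begin{equation}\label{eq:pair}
 P_W\bigl(E\cap\{|F(G_n)|\le w\}\bigr)\le
 C\,P_W(E)\bigl(w\,n^{3/2}\,l^{-\kappa}+\exp(-cl)\bigr)+C\exp(-cn),
\end{equation}
with constants that depend only on $F$ and $\eta$.

\emph{Step 1: a grid of graphs.}
Split $[n]\setminus[m]$ into a set $V_1$ of size $\lfloor l/2\rfloor$ and its complement $V_2$. A
node $i$ is \emph{free} if $i\in V_1$ and $U_i\in I_+\cup I_-$. A pair $ij$ is \emph{free} if it
meets $V_2$, avoids $V_1$, and satisfies $(U_i,U_j)\in D$ and $|Y_{ij}-W(U_i,U_j)|\le\eta$. Let
$L$ and $M$ be the numbers of free nodes and free pairs. Whether a free node lies in $I_+$, and
whether a free pair is an edge, is decided by independent fair coins.

We may therefore generate the graph in two rounds. The outcome $\omega$ of the first round
consists of the sets of free nodes and free pairs, each in a uniformly random order, of the
variables $U_i$ and $Y_{ij}$ of all nodes and pairs that are not free, and of independent uniform
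points $U_i^\pm\in I_\pm$ for each free node. Let $\Gamma(r,s)$ be the graph, together with its
$U$-values, in which the first $r$ free nodes have the value $U_i^+$, the other free nodes have
the value $U_i^-$, and exactly the first $s$ free pairs are edges. In the second round we draw
independent variables $R\sim\Bin(L,1/2)$ and $S\sim\Bin(M,1/2)$. Then $\Gamma(R,S)$ has the law
of $(G_n,U_1,\dots,U_n)$, and $G_m$ is a function of $\omega$.

Let $\beta_L,\beta_M$ be the mass functions of $R$ and $S$. By unimodality,
\[
 \cR=\{(r,s):\ \beta_L(r)\ge n^{-5},\ \beta_M(s)\ge n^{-5}\}
\]
is a rectangle, and $(R,S)$ lies outside it with probability at most $n^{-3}$. We call $\omega$
\emph{good} if $\Gamma(r,s)$ is $\eta$-typical for all $(r,s)\in\cR$, if $M\ge cln$, and, in the
case $g\ne0$, if $L\ge cl$.

By Lemma~\ref{lem:typical} the first requirement fails with probability at most
$n^{10}\,C\exp(-cn)$. For the others, let $I_0$ be the set of all $x$ at which the section of
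$D$ has measure at least $\eta$. This set has measure at least $\eta$. Outside an event that is
independent of $G_m$ and has probability at most $C\exp(-cl)$, the bound for $L$ holds and at
least $cl$ nodes $i\in V_2$ have $U_i\in I_0$. Given $U_i\in I_0$, the node $i\in V_2$ forms a
free pair with each other node outside $V_1$ independently and with probability at least
$2\eta^2$. Hence all these nodes lie in at least $cn$ free pairs, except with probability
$C\exp(-cn)$. Altogether,
\begin{equation}\label{eq:good}
 P_W\bigl(E\cap\{\omega\text{ is not good}\}\bigr)\le C\,P_W(E)\exp(-cl)+C\exp(-cn).
\end{equation}

Let $\omega$ be good and put $z(r,s)=F(\Gamma(r,s))$. The graphs $\Gamma(r,s)$ and
$\Gamma(r+1,s)$ agree after the deletion of one node, and $\Gamma(r,s+1)$ arises from
$\Gamma(r,s)$ by adding one edge. Thus, inside $\cR$,
\begin{equation}\label{eq:steps}
 \frac{2\eta}{n}\le z(r+1,s)-z(r,s)\le\frac Cn,\qquad
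 \frac{\eta}{n^2}\le z(r,s+1)-z(r,s)\le\frac C{n^2}.
\end{equation}

\emph{Step 2: the upper bound.}
Call $(r,s)\in\cR$ a hit if $|z(r,s)|\le w$. Cut the range of $s$ into intervals of length
$\lceil\sqrt M\,\rceil\le n$. On each interval $z(r,\cdot\,)$ varies by at most $C/n$. As
$w\le1/n$, the first part of~\eqref{eq:steps} shows that at most $C$ values of $r$ have a hit
in a given interval. By the second part each of them has at most $Cwn^2$ hits. Further,
$\beta_L\le C(1+L)^{-1/2}$, and by unimodality the maxima of $\beta_M$ on the intervals sum to
at most $CM^{-1/2}$. For good $\omega$ this gives
\[
 P\bigl(|z(R,S)|\le w\,\big|\,\omega\bigr)\le\frac{C\,w\,n^2}{\sqrt{(1+L)M}}+n^{-3}
 \le C\,w\,n^{3/2}\,l^{-\kappa}.
\]
Together with~\eqref{eq:good} this proves~\eqref{eq:pair}. The case $m=0$ is the upper bound
in~(a).

\emph{Step 3: the lower bound.}
Let $m=0$, $r_0=\lfloor L/2\rfloor$ and $s_0=\lfloor M/2\rfloor$. We have
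$z(R,S)=O_P(n^{\kappa-3/2})$ by~\eqref{eq:linear}, and by~\eqref{eq:steps} the same bound holds
for $z(R,S)-z(r_0,s_0)$. Hence, with probability at least $1/2$, the outcome $\omega$ is good and
$|z(r_0,s_0)|\le Cn^{\kappa-3/2}$. Fix such an $\omega$.

All points with $r=r_0+O(\sqrt L)$ and $s=s_0+O(n)$ belong to $\cR$ and satisfy
$\beta_L(r)\beta_M(s)\ge cn^{-\kappa-1/2}$. By~\eqref{eq:steps} there is an
$r_1=r_0+O(\sqrt L)$ with $|z(r_1,s_0)|\le C/n$; if $g=0$ this is $r_1=0$. As $s$ runs through a
suitable interval of length $O(n)$ around $s_0$, the value $z(r_1,s)$ increases from below $-1/n$
to above $1/n$ in steps of size at most $C/n^2$. If $C_0$ is large enough this produces at least
$cwn^2$ hits, and the lower bound in (a) follows.

\emph{Step 4: almost sure behavior.}
In case (b) let $\varepsilon_n'=\max\{\varepsilon_n,C_0n^{-1/2}\}$, and in case (c) let
$\varepsilon_n'=C_0n^{-1/2}$. Put $E_n=\{|F(G_n)|\le\varepsilon'_nn^{-3/2}\}$ and
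$b_n=\varepsilon_n'n^{-\kappa}$. If $\sum b_n<\infty$, then by (a) only finitely many $E_n$ occur.
If $\sum b_n=\infty$, then (a), \eqref{eq:pair} and $\varepsilon'_n\le\varepsilon'_{n-m}$ verify
the assumptions of Lemma~\ref{lem:KS}, and by the zero-one law infinitely many $E_n$ occur almost
surely. This proves (c). In case (b), the series $\sum b_n$ and $\sum\varepsilon_n/n$ converge or
diverge together, and by (a) we have $|F(G_n)|\le C_0n^{-2}$ only finitely often. We may
therefore replace $\varepsilon_n'$ by $\varepsilon_n$.
\end{proof}

\begin{remark}[Two stages of randomness]
The factor $1/l$ in~\eqref{eq:pair} is the return probability of a planar random walk, with one
coordinate coming from the nodes and one from the edges. The second coordinate cannot be
dispensed with. Let $W$ be the indicator of $[0,1/2]^2$ and let $F=t(K_2,\,\cdot\,)-1/4$, so that
$F(W)=0$ and $g\ne0$. If $j$ of the first $n$ nodes fall into $[0,1/2]$, then
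\[
 4(n)_2\,F(G_n)=(2j-1)^2-(n-1/2)^2-3/4 .
\]
As $|(2j-1)-(n-1/2)|\ge1/2$, we always have $|F(G_n)|\ge c/n$. \brend
\end{remark}

The next lemma provides alternatives to which Theorem~\ref{thm:integral} applies. Its two
isolated blocks will be needed for Theorem~\ref{thm:any}.

\begin{lemma}\label{lem:construct}
Suppose that the pattern $H$ is not Sidorenko. Then there is a graphon $W$ with $F_H(W)=0$ at
which $F_H$ satisfies $g\ne0$ and~\eqref{eq:edge}. Moreover, $W$ can be chosen such that, for some
$q\in(0,1)$ and two disjoint intervals $B_1,B_2$ of different positive lengths, $W=q$ on
$B_i\times B_i$ and $W=0$ on $B_i\times B_i^c$, $i=1,2$.
\end{lemma}

\begin{proof}
Take $W_0$ with $F_H(W_0)<0$. After a small perturbation we may assume that $t(H,W_0)>0$. For
$0<\gamma<1$ divide $(\gamma,1]$ into intervals $B_1,B_2$ with lengths in the ratio $1:2$. Let
$W_{\gamma,q}$ be equal to $W_0(x/\gamma,y/\gamma)$ on $[0,\gamma]^2$, to $q$ on
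$B_1^2\cup B_2^2$, and to $0$ elsewhere. Since $2e>v$, the function
\[
 F_H(W_{\gamma,0})=\gamma^v\,t(H,W_0)-\gamma^{2e}\,t(K_2,W_0)^e
\]
changes sign at a unique $\gamma_0\in(0,1)$. By continuity there are $\gamma(q)\to\gamma_0$ as
$q\downarrow0$ with $F_H(W_{\gamma(q),q})=0$.

The function $g$ is constant on $B_1$, the function $k$ is constant on $B_1^2$, and both constants
are polynomials in $(\gamma,q)$. By~\eqref{eq:gk} their values at $(\gamma_0,0)$ are $(2e-v)p^e$
and $2(e_0-e)p^{e-1}$, where $p>0$ is the edge density and $e_0<e$ is the number of components of
$H$ that consist of a single edge. Both values are non-zero, and they remain so for small $q>0$.
\end{proof}

If $H$ is Sidorenko, then the zeros of $F_H$ are minima, and~\eqref{eq:edge} fails at all of them.
For this case we use a different argument, in which minimality prevents the statistic from
jumping across the acceptance region.

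\begin{theorem}\label{thm:equiv}
Let $H$ be a pattern and let $u>0$. The $H$-test with critical value $u$ is strongly consistent
if and only if $H$ is forcing. If $H$ is not forcing, then there is a non-constant graphon under
which the test almost surely accepts infinitely often.
\end{theorem}

\begin{proof}
If $H$ is forcing and $W$ is not constant, then $F_H(G_n)\to F_H(W)\ne0$ almost surely, and the
test eventually rejects. If $H$ is not Sidorenko, we apply Theorem~\ref{thm:integral}\,(b) to the
graphon of Lemma~\ref{lem:construct}, with $\varepsilon_n\equiv u\sigma_H(p)/2$.

It remains to treat a Sidorenko graph $H$ that has a non-constant $W$ with $F_H(W)=0$. Let
\[
 h=\Bigl(\sum_{a\ne b}t_{ab}-2ep^{e-1}W\Bigr)^{\!\circ},\qquad \Lambda=\|h\|_\infty .
\]
Replacing $W$ by $\theta W$ preserves $F_H(W)=0$ and multiplies $h$ by $\theta^e$, whereas
$\sigma_H(\theta p)\ge c\,\theta^{e-1}$ by~\eqref{eq:sigma}. Taking $\theta$ small we may
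therefore assume that
\begin{equation}\label{eq:small}
 W\le1/2\qquad\text{and}\qquad\Lambda<u\,\sigma_H(p).
\end{equation}
We show that this $W$ has the required property.

\emph{Step 1: consequences of minimality.}
If a Sidorenko graph is not a matching, then all its equality cases have a constant degree
function~\cite[Theorem~1.1]{Zhao}. Thus $d\equiv p$. For bounded symmetric $f$ we have
$F_H(W(1+\epsilon f))\ge0$ when $|\epsilon|$ is small, and differentiation at $\epsilon=0$ gives
$kW=0$. Next let $f$ be a bounded function on $[0,1]$ with mean~0. Sidorenko's inequality remains
valid if $dx$ is replaced by the probability measure $(1+\epsilon f(x))\,dx$. Using $d\equiv p$
this gives
\[
 0\le\epsilon\int gf+\frac{\epsilon^2}{2}\iint h(x,y)f(x)f(y)\,dx\,dy+O(|\epsilon|^3).
\]
Hence $g=0$, and $h$ is positive semidefinite.

Write $h=\sum_j\lambda_j\,\psi_j\otimes\psi_j$ with $\lambda_j>0$ and orthonormal $\psi_j$. For
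every interval $I$ we have
\[
 \sum_j\lambda_j\Bigl(\frac1{|I|}\int_I\psi_j\Bigr)^2=\frac1{|I|^2}\iint_{I\times I}h\le\Lambda .
\]
Lebesgue's differentiation theorem and Fatou's lemma show that
$\phi(x)=(\lambda_j^{1/2}\psi_j(x))_j\in\ell^2$ satisfies
\begin{equation}\label{eq:gram}
 \|\phi(x)\|^2\le\Lambda,\qquad h(x,y)=\langle\phi(x),\phi(y)\rangle .
\end{equation}

\emph{Step 2: expansion of the statistic.}
As $d\equiv p$, \eqref{eq:hoeff} and~\eqref{eq:moments} give $\|t(K_2,G_n)-p\|_8=O(n^{-1})$. Up to
an error of order $n^{-2}$ in $L^4$, the statistic $F_H(G_n)$ therefore equals the centered
variable
\[
 t(H,G_n)-p^e-ep^{e-1}\bigl(t(K_2,G_n)-p\bigr).
\]
In the decomposition~\eqref{eq:hoeff} of this variable the first order terms vanish because
$g=0$. The terms $k(U_i,U_j)(1_{ij}-W(U_i,U_j))$ vanish almost surely because $kW=0$. Hence
\[
 F_H(G_n)=\frac{Q_n}{(n)_2}+\rho_n,\qquad Q_n=\sum_{1\le i<j\le n}h(U_i,U_j),
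\]
where, by~\eqref{eq:moments},
\begin{equation}\label{eq:rho}
 E\rho_n=O(n^{-2}),\qquad\|\rho_n\|_4=O(n^{-3/2}),\qquad\|\rho_{n+1}-\rho_n\|_4=O(n^{-2}).
\end{equation}
By Markov's inequality and the Borel--Cantelli lemma, almost surely $\rho_n=o(n^{-1})$ and
$\rho_{n+1}-\rho_n=o(n^{-3/2})$.

\emph{Step 3: the test accepts at all late upcrossings.}
Let $\Phi_n=\sum_{i\le n}\phi(U_i)$, so that $2Q_n=\|\Phi_n\|^2-\sum_{i\le n}\|\phi(U_i)\|^2$.
Consider those $n$ with $F_H(G_n)\le0<F_H(G_{n+1})$. For these $Q_n\le o(n)$, and~\eqref{eq:gram}
yields $\|\Phi_n\|^2\le(\Lambda+o(1))n$ and $Q_n=O(n)$. Consequently
\[
 |Q_{n+1}-Q_n|=|\langle\Phi_n,\phi(U_{n+1})\rangle|\le(\Lambda+o(1))\sqrt n ,
\]
and therefore
\[
 |F_H(G_n)|\le F_H(G_{n+1})-F_H(G_n)\le(\Lambda+o(1))\,n^{-3/2}.
\]
By~\eqref{eq:small} the test accepts at all but finitely many of these $n$.

\emph{Step 4: conclusion.}
Suppose that the assertion fails for $W$. By the zero-one law there are then almost surely only
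finitely many acceptances. By Step~3 the sign of $F_H(G_n)$ is eventually constant, and by the
zero-one law this sign $\zeta\in\{-1,1\}$ is not random. Thus
\begin{equation}\label{eq:contra}
 \liminf_{n\to\infty}\,\zeta\, n^{3/2}F_H(G_n)\ge u\,\sigma_H(p)>0\quad\text{almost surely.}
\end{equation}
The variables $Z_n=\zeta nF_H(G_n)$ are bounded in $L^4$, their means tend to~0, and
by~\eqref{eq:contra} their negative parts tend to~0 almost surely. It follows that $E|Z_n|\to0$,
and then that $EZ_n^2\to0$. On the other hand $EZ_n^2\to\|h\|_2^2/2$, so $h=0$. But then
$F_H(G_n)=\rho_n$. By~\eqref{eq:rho} the variables in~\eqref{eq:contra} are uniformly integrable
and their means tend to~0, which is a contradiction.
\end{proof}

\begin{remark}[One-sided tests]
The theorem also holds for the test that rejects only for large positive values. That test
accepts whenever the two-sided test with the same $u$ does, and forcing patterns are Sidorenko by
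Lemma~\ref{lem:construct}. \brend
\end{remark}

One might hope to avoid the late acceptances by a bias correction, by conditioning on the number
of edges, or by an acceptance region that exploits arithmetic properties of the counts. Our third
result excludes all of these. Let $X(G)=A(H,G)/\aut(H)$ be the number of copies of $H$ in $G$, and
let $N_n=(e(G_n),X(G_n))$. Condition~\eqref{eq:level} below holds for every test of asymptotic
level $\alpha<1$.

\begin{theorem}\label{thm:any}
Let $H$ be a connected pattern that is a tree or is not Sidorenko. Let $\cA_n\subset\mathbb Z^2$
be arbitrary sets with
\begin{equation}\label{eq:level}
 \liminf_{n\to\infty}P_p(N_n\in\cA_n)>0\quad\text{for all }p\in(0,1).
\end{equation}
Then there is a non-constant graphon $W$ with $P_W(N_n\in\cA_n\text{ infinitely often})=1$.
\end{theorem}

\begin{proof}
We use the following result of Sah and Sawhney~\cite[Theorem~4.2 and Section~3.1]{SS}. Let $G$ be
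uniformly distributed on the graphs with $n$ nodes and $y$ edges, where $y/\binom n2$ stays in a
compact subset of $(0,1)$. Then the standard deviation of $X(G)$ is of exact order $n^{v-3/2}$,
and the mass function of $X(G)$ differs by $o(n^{3/2-v})$, uniformly, from the normal density
with the same mean and variance. The mean is $\mu_n(y)+O(n^{v-2})$, where
\[
 \mu_n(y)=\frac{(n)_v}{\aut(H)}\Bigl(y\Big/\binom n2\Bigr)^{e}.
\]
In particular, for integers $x$,
\begin{equation}\label{eq:llt}
 P(X(G)=x)\le Cn^{3/2-v},\qquad
 P(X(G)=x)\ge cn^{3/2-v}\ \text{ if }\ x=\mu_n(y)+O(n^{v-3/2}).
\end{equation}
Here and below, $c$ depends on the constants implied by the $O$-terms.

\emph{Step 1: many points are accepted.}
Let $J\subset(0,1)$ be a compact interval of positive length, to be chosen later, and define the
strip
\[
 \cS_n=\Bigl\{(y,x)\in\mathbb Z^2:\ y\Big/\binom n2\in J,\ |x-\mu_n(y)|\le C_1n^{v-3/2}\Bigr\}.
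\]
Chebyshev's inequality gives $\limsup_nP_p(N_n\notin\cS_n)\le C/C_1^2$ for $p$ in the interior of
$J$. If $C_1$ is large, then~\eqref{eq:level} and Fatou's lemma imply that
$\int_JP_p(N_n\in\cA_n\cap\cS_n)\,dp\ge c$. We have
$\int_0^1P_p(e(G_n)=y)\,dp=1/(\binom n2+1)$, so by~\eqref{eq:llt} a single point contributes at
most $Cn^{-v-1/2}$ to this integral. Hence
\begin{equation}\label{eq:many}
 \#(\cA_n\cap\cS_n)\ge c\,n^{v+1/2}.
\end{equation}

\emph{Step 2: two homogeneous blocks.}
Consider the disjoint union of independent graphs with laws $\ER(n_1,q)$ and $\ER(n_2,q)$, where
$n_1,n_2$ are of exact order $n$ and $q$ stays in a compact subset of $(0,1)$. Since $H$ is
connected, the count vector $N'$ of the union is the sum of the two count vectors. Let
$(y,x)\in\mathbb Z^2$ with $y=q\binom{n_1}2+q\binom{n_2}2+O(n)$, and put
$\xi(j)=\mu_{n_1}(j)+\mu_{n_2}(y-j)$ for real $j$. If $j=q\binom{n_1}2+O(n)$, then
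\begin{equation}\label{eq:slope}
 \xi'(j)=\frac{2e\,q^{e-1}}{\aut(H)}\bigl(n_1^{v-2}-n_2^{v-2}\bigr)+O(n^{v-3}).
\end{equation}
Call an integer $j$ in this range \emph{admissible} if $\xi(j)=x+O(n^{v-3/2})$. For admissible $j$
the two blocks have $j$ and $y-j$ edges with probability at least $cn^{-2}$. Given this,
\eqref{eq:llt} provides $cn^{v-3/2}$ ways of splitting $x$ between the blocks, each with
probability at least $cn^{3-2v}$. Therefore
\begin{equation}\label{eq:twoblocks}
 P\bigl(N'=(y,x)\bigr)\ge c\,n^{-v-1/2}\cdot\#\{j:\ j\text{ admissible}\}.
\end{equation}

In the remaining steps we construct a mixture $P$ of laws $P_W$ with non-constant $W$ such that
$P(N_n\in\cA_n\text{ infinitely often})>0$. This probability is then positive for some member of
the mixture, and the zero-one law completes the proof.

\emph{Step 3: $H$ is not Sidorenko.}
Let $W$ be as in Lemma~\ref{lem:construct}, with edge density $p$, and let $J=[0.6\,p,0.9\,p]$. Let
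$P$ be the mixture of the laws $P_{\theta W}$ with $\theta$ uniform on $[1/2,1]$. Write $\bar t$
and $\bar p$ for the conditional means of $t(H,G_n)$ and $t(K_2,G_n)$ under $P_W$, given
$U_1,\dots,U_n$. Under $P_{\theta W}$ these conditional means are $\theta^e\bar t$ and
$\theta\bar p$.

Up to a deterministic bound $O(1/n)$, the difference $\bar t-\bar p^{\,e}$ is the $U$-statistic
with kernel
\[
 \prod_{ab\in E(H)}W(x_a,x_b)-\prod_{i=1}^eW(x_{2i-1},x_{2i}).
\]
It is centered, and it is non-degenerate because $g\ne0$. The Berry--Esseen bound of order
$n^{-1/2}$ for bounded non-degenerate $U$-statistics~\cite{vZ} shows that
$|\bar t-\bar p^{\,e}|\le C_2/n$ has probability at least $cn^{-1/2}$ if $C_2$ is large. Let $n_i$
be the number of nodes with $U$-value in $B_i$. By Hoeffding's inequality the event
\[
 \Omega_n=\bigl\{|\bar t-\bar p^{\,e}|\le C_2/n,\ \ |\bar p-p|\le n^{-1/4},\ \
 \bigl|n_i/n-|B_i|\bigr|\le n^{-1/4}\text{ for }i=1,2\bigr\}
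\]
still has probability at least $cn^{-1/2}$.

Fix $(y,x)\in\cS_n$. Condition on $U$-values in $\Omega_n$ and on a value $\theta$ within $1/n$ of
$y/(\binom n2\bar p)$; all such $\theta$ lie in $[1/2,1]$. The conditional mean of $N_n$ is then
$(y+O(n),\,x+O(n^{v-1}))$. The graph $G_n$ is the disjoint union of three independent parts,
namely two blocks with laws $\ER(n_i,\theta q)$ and a remainder. One edge changes $X$ by
$O(n^{v-2})$. Hence, by the Efron--Stein inequality, with probability at least $1/2$ the two counts
of the remainder are within $O(n)$ and $O(n^{v-1})$ of their means. In that case $N_n=(y,x)$ holds
if the blocks together produce a certain vector $(y',x')$, which lies within the same distances of
their mean vector.

We apply Step~2 to $(y',x')$ and $\theta q$. At $j_0=\theta q\binom{n_1}2$ we have
$\xi(j_0)=x'+O(n^{v-1})$. As $|B_1|\ne|B_2|$ and $v\ge3$, the derivative~\eqref{eq:slope} has
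constant sign and exact order $n^{v-2}$. Thus $\xi=x'$ at a real point $j_0+O(n)$, and all integers
within $\sqrt n$ of that point are admissible. Collecting the factors from $\Omega_n$, from
$\theta$ and from~\eqref{eq:twoblocks}, we get
\[
 P\bigl(N_n=(y,x)\bigr)\ge c\,n^{-1/2}\cdot n^{-1}\cdot n^{-v}.
\]
By~\eqref{eq:many} the events $E_n=\{N_n\in\cA_n\cap\cS_n\}$ satisfy $P(E_n)\ge c/n$.

On $E_n$ we have $|F_H(G_n)|\le Cn^{-3/2}$. The derivatives of $F_H$ at $\theta W$ are $\theta^eg$
and $\theta^{e-1}k$, so a single $\eta$ serves for all $\theta\in[1/2,1]$ in~\eqref{eq:pair}.
Integrating~\eqref{eq:pair} over $\theta$ we see that Lemma~\ref{lem:KS} applies with $b_n=1/n$.

\emph{Step 4: $H$ is a tree.}
Let $W_q$ be equal to $q$ on $[0,1/2]^2\cup(1/2,1]^2$ and to $0$ elsewhere. Let $P$ be the mixture
with $q$ uniform on $[1/3,2/3]$, and let $J=[0.2,0.3]$. Write $n_1,n_2$ for the numbers of nodes in
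the two halves. Their difference is a simple random walk, so that
$\Omega_n=\{|n_1-n_2-\sqrt n\,|\le1\}$ has probability at least $cn^{-1/2}$. On this event, for
fixed $i$,
\begin{equation}\label{eq:falling}
 \frac{(n_1)_i+(n_2)_i}{(n)_i}
 =2^{1-i}\Bigl(1+\binom i2\frac{(n_1-n_2)^2-n}{n^2}+O(n^{-2})\Bigr)=2^{1-i}+O(n^{-3/2}).
\end{equation}
For $(y,x)\in\cS_n$ put $q_0=y/(\binom{n_1}2+\binom{n_2}2)$ and $j_0=q_0\binom{n_1}2$.
Using~\eqref{eq:falling} for $i=2$ and $i=v$, together with $e=v-1$, we obtain
\[
 \xi(j_0)=\frac{(n_1)_v+(n_2)_v}{\aut(H)}\,q_0^e=\mu_n(y)+O(n^{v-3/2})=x+O(n^{v-3/2}).
\]
Let $|q-q_0|\le1/n$. The derivative~\eqref{eq:slope} is now $O(n^{v-5/2})$, so all integers within
distance $n$ of $j_0$ are admissible. Hence
\[
 P\bigl(\Omega_n\cap\{N_n=(y,x)\}\bigr)\ge c\,n^{-1/2}\cdot n^{-1}\cdot n^{-v+1/2}.
\]
By~\eqref{eq:many} the events $E_n=\Omega_n\cap\{N_n\in\cA_n\}$ satisfy $P(E_n)\ge cn^{-1/2}$. The
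increments of the random walk after time $m$ are independent of $E_m$, and therefore
\[
 P(E_m\cap E_n)\le P(E_m\cap\Omega_n)\le C\,P(E_m)\,(n-m)^{-1/2}.
\]
Thus Lemma~\ref{lem:KS} applies with $b_n=n^{-1/2}$.
\end{proof}

\begin{remark}[More than two counts]\label{rem:forests}
For larger families of counts, forcing is no longer necessary. This follows from the product
formulas for graph functionals that are used in~\cite{Gr}. Write $A_H=A(H,\,\cdot\,)$ and let
$K_3^+$ be the triangle with a pendant edge. Listing the possible overlaps gives
\[
 A_{P_3}A_{K_2}=2A_{K_3}+\cdots,\qquad A_{P_3}^2=2A_{C_4}+8A_{K_3^+}+4A_{K_3}+\cdots,
\]
where the omitted terms count forests with at most four edges. The counts of these forests
therefore determine $F_{P_3}(G_n)$, $F_{K_3}(G_n)$ and $F_{C_4}(G_n)+4F_{K_3^+}(G_n)$. If all three
functions vanish at $W$, then $d\equiv p$, hence $t(K_3^+,W)=p\,t(K_3,W)=p^4$, hence
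$t(C_4,W)=p^4$, and $W$ is constant by~\cite{CGW}. Rejecting when one of the three statistics
exceeds $n^{-1/4}$ in absolute value thus gives a strongly consistent test whose level tends
to~0. Yet the family is not forcing, as every graphon with $d\equiv p$ has the forest densities of
the constant~$p$. \brend
\end{remark}

\section{Triangles and block models}\label{sec:triangle}

For the triangle test we can say at which individual alternatives acceptances persist. As
in~\cite[Section~4]{Gr}, let $W(\,\cdot\,|\gamma,p_1,p_2)$ be the graphon with two blocks of sizes
$\gamma$ and $1-\gamma$ that has the value $p_1$ within the blocks and $p_2$ between them.

\begin{proposition}\label{prop:triangle}
{\rm(a)} Let $W$ be non-constant with $0<W<1$. The $K_3$-test almost surely accepts only finitely
often if $t(K_3,W)\ne t(K_2,W)^3$, and almost surely accepts infinitely often otherwise.

{\rm(b)} Let $W=W(\,\cdot\,|\gamma,p_1,p_2)$ with $\gamma\ne1/2$, $p_1>0$ and
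\begin{equation}\label{eq:curve}
 \frac{p_2}{p_1}=1+\frac{3(1-2\gamma)^2}{8\gamma^2(1-\gamma)^2}.
\end{equation}
Then the $K_3$-test accepts with a probability of exact order $1/n$, and almost surely it accepts
infinitely often.
\end{proposition}

\begin{proof}
(a) The first statement follows from $F_{K_3}(G_n)\to F_{K_3}(W)$. By~\eqref{eq:gk} we have
$k=6(W\circ W-p^2)$, where $W\circ W$ is the kernel of the square of the integral operator of $W$.
If $k=0$, then this self-adjoint operator annihilates all functions with mean~0, so that $W$ is
constant. Hence~\eqref{eq:edge} holds, and the second statement follows from parts (b) and (c) of
Theorem~\ref{thm:integral}.

(b) With $s=\gamma(1-\gamma)$ and $\delta=p_2-p_1$ we have $t(K_2,W)=p_1+2s\delta$ and
$t(K_3,W)=p_1^3+3sp_1(p_2^2-p_1^2)$. This gives
\[
 F_{K_3}(W)=s\,\delta^2\bigl(3p_1(1-4s)-8s^2\delta\bigr),
\]
in agreement with the factorization in~\cite{Gr}. Condition~\eqref{eq:curve} says that the last
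factor vanishes, and it implies that $\delta>0$ and $p_1<1$. The partial derivatives of that factor
with respect to $\gamma$ and $p_1$ are $-(1-2\gamma)(12p_1+16s\delta)$ and $3(1-4s)+8s^2$, and both
are non-zero. The derivative of $F_{K_3}(W)$ with respect to $\gamma$ is the difference of the
values of $g$ on the two blocks. Its derivative with respect to $p_1$ is half the integral of $k$
over the diagonal blocks. Hence $g\ne0$ and~\eqref{eq:edge} holds, and
Theorem~\ref{thm:integral} applies with $\kappa=1$.
\end{proof}

An example for (b) is $\gamma=1/3$, $p_1=0.32$, $p_2=0.59$. The power tends to~1 at this
alternative, although its edge and triangle densities are those of the constant $0.44$. The
expected number of wrong decisions among the first $N$ graphs is of exact order $\log N$.

\section{Conclusion and outlook}\label{sec:conclusion}

The passage from quasirandomness to testing in~\cite{Gr,FR,CDB} can be reversed: a proof that the
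$H$-test is strongly consistent is also a proof that $H$ is forcing. For the $H$-test our answer is
complete. For arbitrary tests based on the two counts it is not quite so.
Theorem~\ref{thm:any} assumes that $H$ is connected, and it leaves out Sidorenko graphs that
contain a cycle but are not forcing. Whether such graphs exist is posed as an open question
in~\cite[Section~6]{Zhao}. Covering them by our method would require a local limit theorem for
graphons without homogeneous isolated blocks.

Remark~\ref{rem:forests} raises the question of which finite families of counts support a strongly
consistent test. The example there uses disconnected graphs, and we do not know whether a
non-forcing family of connected graphs can do the same. It would also be of interest to find the
limit law of the number of acceptances in Proposition~\ref{prop:triangle}\,(b), divided by
$\log N$, and to decide whether it depends on the arithmetic nature of $\gamma$.

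\end{document}
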